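# On the Largest Wave Speed Allowed by the Potential of a Spatially Coupled System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between the belief propagation (BP) threshold and the potential threshold, density evolution for a spatially coupled LDPC ensemble advances as a wave. Aref, Schmalen and ten Brink bounded its speed on the erasure channel by the two barrier heights of the uncoupled potential. We ask for the largest speed that these heights allow.

For every coupling window we give an explicit limit in terms of the ratio $D$ of the two barriers. It holds for LDPC ensembles on every binary memoryless symmetric (BMS) channel and for monotone scalar systems, with any number of fixed points. Scalar systems attain it exactly, for every window and all but finitely many $D$. For the uniform window of width $w$ the limit is within one of $w(1-\sqrt D)/(1+\sqrt D)$; we do not claim that LDPC ensembles attain this value. With window weights proportional to $e^{\gamma k}$, regular LDPC ensembles do attain the limit asymptotically. At fixed rate $r$ and channel entropy $h<1-r$, if the variable degree $d_v\to\infty$, $\gamma\to0$ and $d_ve^{-\gamma w}\to0$, their speed is asymptotic to $\gamma^{-1}\ln((1-r)/h)$ on every BMS channel.

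## I. Introduction

Spatial coupling raises the BP threshold of an LDPC ensemble to a threshold set by the potential of the uncoupled ensemble [2]–[5]. Between the two thresholds, decoding starts at the boundary and moves along the chain. The number of iterations is then roughly the chain length divided by the speed of this wave.

Kudekar, Richardson and Urbanke [6] proved that such waves exist for scalar systems. They bounded the speed from below by an EXIT area, and from above by using a single point between the EXIT curves. El-Khatib and Macris [7] derived a non-rigorous formula for BMS channels, which requires the wave profile. The effect of the window shape was studied in [9], [10].

Our starting point is a bound of Aref, Schmalen and ten Brink [1, Theorem 2], later adapted to window decoding in [8]. Consider the binary erasure channel (BEC), with fixed points $0<x_u<x_{\rm BP}$ and potential $U$. The barrier has height $U(x_u)$ seen from $0$, and $U(x_u)-U(x_{\rm BP})$ seen from $x_{\rm BP}$. Let $D$ be the second height divided by the first. For slow waves and a wide uniform window, their bound reads

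$$B_2=\alpha w\,\frac{1-D}{1+D}.$$

They obtain $\alpha\le2$ and conjecture $\alpha=1$. Thus one number read off the uncoupled potential restricts the speed. How fast can a wave with a given $D$ actually be, and which systems are that fast?

In this paper we determine the exact answer among monotone scalar systems, for every window and all but finitely many $D$. We prove that the same limit applies to LDPC ensembles on all BMS channels, without assuming that a travelling wave exists. For wide uniform windows and $D$ near one, it is smaller than $B_2$ by a factor close to $2\alpha$. Finally, we show that regular LDPC ensembles of large degree reach the limit when the window is geometric. This gives an asymptotic formula for their speed that depends on the channel only through its entropy.

The proofs use two known ideas: the representation of the potential as a double integral over two profiles [6], and monotone iteration in a moving frame [13]. The new step is a bound on the barrier by a double sum with the same weights as the one that bounds the potential gap.

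## II. Preliminaries

We describe density evolution (DE) for the uncoupled and coupled ensembles, and then the potential.

### A. LDPC Ensembles

Let $L,R$ be the node degree distributions, with all degrees bounded and at least two. Put $\lambda=L'/L'(1)$ and $\rho=R'/R'(1)$. A *state* is a symmetric log-likelihood density. We write $a\preceq a'$ if $a'$ is degraded with respect to $a$, and we denote the perfect and the useless density by $0$ and $1$. For a channel density $c$, the variable and check updates are

$$f(y)=c\circledast\lambda^{\circledast}(y),\qquad g(x)=\rho^{\boxplus}(x).$$

A *fixed point* is a pair $(a,b)$ with $a=f(b)$ and $b=g(a)$.

We use the following standard facts [11, Ch. 4], [5, Sec. II]. The state space is compact, the order is closed, and monotone sequences converge. Mixtures, $\circledast$ and $\boxplus$ are continuous and preserve the order.

The coordinates $a[n]=1-\mathbb E_a\tanh^{2n}(X/2)\in[0,1]$, $n\ge1$, determine $a$. They are affine and nondecreasing in $a$. The check update acts on each coordinate by the function $u\mapsto1-\rho(1-u)$, which we also call $g$. With weights $\mu_n=1/(2n(2n-1)\ln2)$, which sum to one, the entropy satisfies

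$$H(a)=\sum_n\mu_na[n],\qquad H(a\circledast a')=\langle a,a'\rangle:=\sum_n\mu_na[n]a'[n].\tag{1}$$

These formulas extend linearly to differences of states. The Bhattacharyya parameter $Z$ is continuous, affine, nondecreasing and multiplicative under $\circledast$. Moreover,

$$a[1]\le a[n],\qquad H(a)\le Z(a)\le\sqrt{a[1]},\qquad Z(g(x))\le\rho'(1)Z(x).\tag{2}$$

A *scalar system* is a pair of continuous nondecreasing maps $f,g:[0,1]\to[0,1]$ with $f(0)=g(0)=0$ and $g(1)=1$. Its states are numbers, with $H(a)=a$ and $\langle a,a'\rangle=aa'$. On the BEC we keep only erasure densities, so that an LDPC ensemble is the scalar system $f=\epsilon\lambda$, $g(x)=1-\rho(1-x)$.

### B. Spatially Coupled Ensembles

A *window* is a probability vector $(\omega_0,\dots,\omega_{w-1})$ with $w\ge2$ and $\omega_0,\omega_{w-1}>0$. A fraction $\omega_k$ of the edges leaving variable position $z$ ends at check position $z+k$. Put $\Omega(k)=\sum_{l\le k}\omega_l$ for $k\in\mathbb Z$.

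For a profile $p=(p_z)_{z\in\mathbb Z}$ of variable outputs, one iteration is

$$x_j=\sum_k\omega_kp_{j-k},\quad q_j=g(x_j),\quad y_z=\sum_k\omega_kq_{z+k},\quad(Tp)_z=f(y_z).\tag{3}$$

We use a semi-infinite chain. For $z\le0$, $p^{(t)}_z=0$ at all times. For $z\ge1$, $p_z^{(0)}=1$ and $p_z^{(t+1)}=(Tp^{(t)})_z$.

By induction, $p_z^{(t)}$ is nondecreasing in $z$ and nonincreasing in $t$. It is bounded by the uncoupled iterate $a^{(t)}=(f\circ g)^t(1)$, with equality for $z>t(w-1)$.

**Definition 1 (Speed).** The decoding speed is

$$v=\sup\Big\{\sigma\ge0:\ \lim_{t\to\infty}H\big(p^{(t)}_{\lfloor\sigma t\rfloor}\big)=0\Big\}.$$

If DE settles into one travelling wave, $v$ is its velocity. If it splits into several waves, as in [1, Sec. III-B], $v$ is the velocity of the last one. Whenever a nonzero fixed point exists, $v\le w-1$.

### C. Potential Function

Let $G(u)=\int_0^ug^{-1}$, with a generalized inverse where needed. Define $U=\Gamma-F$, where

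$$\Gamma(y)=\sum_n\mu_nG(y[n]),\qquad F(y)=\frac{H(c\circledast L^{\circledast}(y))}{L'(1)}.$$

For a scalar system take $\Gamma=G$ and $F(y)=\int_0^yf$. This is the potential written in terms of check messages, as in [12, Sec. 3]. Substituting $y=g(x)$ gives the potentials of [1], [4], [5], up to normalization.

We assume throughout that **there is a nonzero fixed point, and that $U(b)>0$ at every nonzero fixed point**. On the BEC this holds for $\epsilon_{\rm BP}<\epsilon<\epsilon_{\rm area}$.

**Definition 2 (Barrier ratio).** Let $B(b)$ be the infimum of $\max U$ over polygonal paths with vertices $0=y_0\preceq y_1\preceq\dots\preceq y_N=b$. The barrier ratio is

$$D=\sup\frac{B(b)-U(b)}{B(b)}\in[0,1],$$

where the supremum is over nonzero fixed points.

For a scalar system, $B(b)=\max_{[0,b]}U$. With three fixed points, $D$ is the ratio of Section I.

**Lemma 1.** The potential has the following properties.

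i) $\Gamma$ is convex. For $x\preceq x'$,
$$\langle x,g(x')-g(x)\rangle\le\Gamma(g(x'))-\Gamma(g(x))\le\langle x',g(x')-g(x)\rangle.$$

ii) For $y\preceq y'$,
$$\langle f(y),y'-y\rangle\le F(y')-F(y)\le\langle f(y'),y'-y\rangle.$$

iii) For an LDPC ensemble with variable degrees at least three, there is $B_0>0$, depending only on $(L,R)$, such that $B(b)\ge B_0$ at every nonzero fixed point.

*Proof:* Part i) holds because $g^{-1}$ is nondecreasing. For ii), the derivative of $F$ along the segment is $\langle f(\cdot),y'-y\rangle$ by (1), and $f$ is monotone.

For iii) we localize an argument of [12, Lemma 1]. Put $y'=g(f(y))$ and $\zeta=1/(2\rho'(1))$. On every channel $Z(y')\le\rho'(1)Z(y)^2$. Hence the compact convex set $\{Z\le\zeta\}$ is mapped into itself and contains no nonzero fixed point. The derivative of $U$ at $y$ towards $y'$ is

$$\sum_n\mu_n\big(g^{-1}(y[n])-g^{-1}(y'[n])\big)\big(y'[n]-y[n]\big),$$

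which is negative unless $y'=y$. So $0$ is the only minimizer of $U$ on this set, and $\min_{Z=\zeta}U>0$. Every path to $b$ meets $\{Z=\zeta\}$. Let $B_0$ be this minimum for the useless channel, whose potential is pointwise the smallest. ∎

## III. Bounds on the Wave Speed

We first give the limit for a general window and show that it is attained. We then specialize to the uniform window. Last, we give a lower bound and a window for which the two bounds meet on LDPC ensembles.

### A. General Windows

For an integer $m\ge0$, let $\theta(m)$ be the least $\theta\ge0$ such that

$$\Omega(k-m)\big(1-\Omega(k)\big)\le\theta\,\Omega(k)\big(1-\Omega(k-m)\big)\quad\text{for all }k.\tag{4}$$

Thus $\theta(m)$ is the largest odds ratio between the shifted and the unshifted window. It is nonincreasing in $m$, with $\theta(0)=1$ and $\theta(w-1)=0$. For $D>0$ put

$$m^*(D)=\min\{m:\theta(m)<D\}.$$

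**Theorem 1 (Upper bound).** Consider a scalar system, or an LDPC ensemble on a BMS channel, with barrier ratio $D>0$. For every window, $v\le m^*(D)$.

*Proof:* Appendix A.

The theorem places no condition on the number of fixed points or on the separation of several waves. The next result shows that it cannot be improved among scalar systems.

**Theorem 2 (Sharpness).** Fix a window and a number $D\in(0,1)$ that is not one of the values $\theta(m)$. There is a scalar system with three fixed points and barrier ratio $D$ whose speed is exactly $m^*(D)$.

*Proof:* Appendix B.

The extremal systems have EXIT curves close to steps. Step curves also serve as examples in [6].

### B. The Uniform Window

Let $0\le Q\le P\le1$ and $P-Q=\nu$. Then $Q(1-P)\le(1-\nu)^2/4$ and $P(1-Q)=Q(1-P)+\nu$. Therefore

$$Q(1-P)\le\Big(\frac{1-\nu}{1+\nu}\Big)^2P(1-Q),\tag{5}$$

with equality when $P+Q=1$.

For $\omega_k=1/w$ and $m\le w$, this gives $\theta(m)\le\big(\frac{w-m}{w+m}\big)^2$, with equality when $w-m$ is even. Since $\theta$ is nonincreasing,

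$$\left|\,m^*(D)-w\,\frac{1-\sqrt D}{1+\sqrt D}\,\right|\le1.\tag{6}$$

The limit $m^*$ is a positive integer, so it says nothing about waves that move less than one position per iteration. For LDPC ensembles, smoothness of the updates lets us remove the rounding.

**Theorem 3.** Consider an LDPC ensemble on a BMS channel with the uniform window. Let $K=\rho''(1)/8+\lambda''(1)/2$. For a nonzero fixed point, put $U_w=U(b)+K/w^2$. If $U_w<B(b)$, then

$$v\le\frac{w\,U_w}{\big(\sqrt{B(b)}+\sqrt{B(b)-U_w}\big)^2}.\tag{7}$$

*Proof:* Appendix C.

On the BEC with three fixed points, when $w^2U(b)$ is large, (7) is asymptotically $B_2$ divided by $\alpha(1+\sqrt D)^2/(1+D)$. This factor tends to $2\alpha$ as $D\to1$. In the remaining range $U(b)=O(w^{-2})$, the bound of [1] can be the better one.

### C. A Lower Bound and the Geometric Window

**Theorem 4 (Lower bound).** Consider an LDPC ensemble with variable degrees at least three on a BMS channel. Let the integer $m\ge1$ and the numbers $\kappa,\beta\ge0$ satisfy

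$$\Omega(k)\le\kappa\,\Omega(k-m)+\beta\quad\text{for all }k.$$

If $\Gamma(b)>\kappa F(b)+\beta\langle a,b\rangle$ at every nonzero fixed point, then $v\ge m$.

*Proof:* Appendix D.

For the uniform window we may take $\kappa=1$ and $\beta=m/w$. Up to rounding, this extends the area bound of [6] to BMS channels. Let $U_{\min}$ be the infimum of $U(b)$ over nonzero fixed points. With Lemma 1 iii) and Theorem 3, we get

$$wU_{\min}-1\le v\le\frac{wU_{\min}+K/w}{B_0}$$

for these ensembles on every BMS channel.

Now consider the *geometric window* $\omega_k\propto e^{\gamma k}$, $0\le k<w$, with $\gamma>0$. This window is not symmetric, and $v$ refers to the wave that starts at the left boundary.

**Theorem 5.** Fix $r\in(0,1)$ and $h\in(0,1-r)$. Consider a sequence of regular ensembles $L=x^{d_v}$, $R=x^{d_c}$ with $1-d_v/d_c=r$, coupled by geometric windows such that

$$d_v\to\infty,\qquad\gamma\to0,\qquad d_ve^{-\gamma w}\to0.$$

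Uniformly over BMS channels of entropy $h$, the assumption of Section II-C eventually holds, and

$$D\to\frac h{1-r},\qquad\gamma v\to\ln\frac{1-r}h,\qquad\frac v{m^*(D)}\to1.$$

With the uniform window instead, $v\le8w\ln d_v/(h^2d_v)$ for all large $d_v$.

*Proof:* Appendix E.

In this regime the potential determines the speed, since $\gamma v+\ln D\to0$. To first order, the BEC, the binary symmetric channel (BSC) and the Gaussian channel of equal entropy give the same speed.

For example, take $\gamma=2\ln d_v/w$ with $w/\ln d_v\to\infty$. Then

$$v\sim\frac w{2\ln d_v}\,\ln\frac{1-r}h.$$

At equal width, the geometric window is faster than the uniform one by a factor of order at least $d_v/\ln^2d_v$.

## IV. Numerical Comparison

Consider the $(3,6)$ ensemble on the BEC with $\epsilon=0.475$ and the uniform window. Here $U(b)\approx0.00358$, $B(b)\approx0.01003$ and $D\approx0.643$, so that $(1-\sqrt D)/(1+\sqrt D)\approx0.110$. The first two rows below are taken from [1, Table I].

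| $w$ | 8 | 16 | 32 |
|---|---|---|---|
| Speed measured by DE | 0.160 | 0.318 | 0.625 |
| $B_2$ with $\alpha=1$ | 1.738 | 3.477 | 6.955 |
| $m^*(D)$ | 1 | 2 | 4 |

This ensemble runs at about one sixth of the limit. By Theorem 2, a better bound valid for all scalar systems must use more than $D$ and the window. The bound $B_1$ of [1], which uses the wave profile, is much closer in this example.

## V. Conclusion

The ratio of the two potential barriers imposes an explicit speed limit for every coupling window. The limit holds for LDPC ensembles on all BMS channels and, apart from finitely many ratios, is exact among scalar systems. Regular ensembles of large degree reach it asymptotically with geometric windows. We have not determined the best constant for the narrower class of LDPC ensembles with the uniform window.

## Appendix A: Proof of Theorem 1

We need two lemmas. The first extracts from DE a profile that advances by at least $s$ positions per iteration, up to a small error.

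**Lemma 2.** Let $s<v$ be a positive integer, $(a,b)$ a nonzero fixed point, and $0<\eta<H(a)$. There are a state $o$ with $H(o)\le\eta$ and a nondecreasing profile $p$, equal to $0$ far to the left and to $a$ far to the right, such that for every $z$

$$(Tp)_z\preceq p_{z-s}\quad\text{or}\quad(Tp)_z\preceq o.$$

*Proof:* Let $(\Phi p)_z$ be $(Tp)_{z+s}$ if this state has entropy greater than $\eta$, and $0$ otherwise. The map $\Phi$ preserves the order.

Since $v>0$, there is $t_0$ with $H(p_1^{(t)})\le\eta$ for $t\ge t_0$. By monotonicity in $z$, we have $H((Tp^{(t)})_z)\le\eta$ for $z\le0$ and $t\ge t_0$. The rounding in $\Phi$ therefore enforces the boundary condition. With $\pi=p^{(t_0)}$, induction gives

$$(\Phi^n\pi)_z\preceq p^{(t_0+n)}_{z+sn}.$$

As $s<v$, there is $\tau\ge1$ with $H\big(p^{(t_0+\tau)}_{t_0w+s\tau}\big)\le\eta$. For $z\le t_0w$, the state $(\Phi^\tau\pi)_z$ has entropy at most $\eta$, so it is $0$. For $z>t_0w$, it is at most $a^{(t_0)}=\pi_z$. Hence $\Phi^\tau\pi\preceq\pi$.

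All uncoupled iterates dominate $a$, and $H(a)>\eta$. So there is $z_0\ge1$ such that each of $\pi,\Phi\pi,\dots,\Phi^{\tau-1}\pi$ vanishes on $z\le-z_0$ and dominates $a$ on $z\ge z_0$.

Define $u^n_z=a$ for $z\ge z_0$ and all $n$. For $z<z_0$, put $u^0_z=0$ and $u_z^{n+1}=(\Phi u^n)_z$. By induction, $u^n_z\preceq a$, the states $u_z^n$ are nondecreasing in $n$ and in $z$, and $u^n\preceq\Phi^{\,n\bmod\tau}\pi$. Their limit $p$ thus vanishes on $z\le-z_0$.

For $z\ge z_0$ we have $(Tp)_{z+s}\preceq a=p_z$. For $z<z_0$, continuity shows that either $H((Tp)_{z+s})\le\eta$ or $(Tp)_{z+s}=p_z$. Let $o$ be the last entry of $Tp$ whose entropy is at most $\eta$. ∎

The second lemma bounds the gap and the barrier with the same weights. Write $\Delta p_i=p_i-p_{i-1}$.

**Lemma 3.** Let $p,q$ be nondecreasing profiles, equal to $0$ far to the left and to $a,b$ respectively far to the right. Let $x,y$ be their window averages as in (3); we do not require $q=g(x)$. Suppose that

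$$\Gamma(q_j)-\Gamma(q_{j-1})\ge\langle x_{j-1},\Delta q_j\rangle-E_j,\qquad\langle f(y_z)-p_{z-s},\Delta y_z\rangle\le E'_z,\tag{8}$$

where the errors $E_j,E'_z$ are nonnegative with total at most $E$. Put

$$M_{ij}=\langle\Delta p_i,\Delta q_j\rangle\ge0,\quad P_{ij}=\Omega(j-i-1),\quad Q_{ij}=\Omega(j-i-s).$$

Then, with sums over all $i,j$,

$$U(b)\ge\sum M(P-Q)-E,\qquad B(b)-U(b)\le\sum MQ(1-P)+E.\tag{9}$$

*Proof:* Summation by parts gives

$$x_j=\sum_i\Omega(j-i)\Delta p_i,\qquad b-y_k=\sum_j\Omega(j-k-1)\Delta q_j.\tag{10}$$

Define

$$V_k=\Gamma(y_k)-\Gamma(b)+\sum_{z>k}\langle f(y_z),\Delta y_z\rangle.$$

By Lemma 1, for $y=ty_{k-1}+(1-t)y_k$ with $0\le t\le1$,

$$U(y)-U(b)\le tV_{k-1}+(1-t)V_k.\tag{11}$$

Fix $k$ and put $u_j=\Omega(j-k-1)$. Jensen's inequality, (8) and (10) give

$$\Gamma(b)-\Gamma(y_k)\ge\sum_ju_j\big(\Gamma(q_j)-\Gamma(q_{j-1})\big)\ge\sum M_{ij}u_jP_{ij}-\sum_jE_j.$$

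For the variable side, (10) gives

$$\sum_{z>k}\langle p_{z-s},\Delta y_z\rangle=\sum_i\langle\Delta p_i,\,b-y_{\max(k,\,i+s-1)}\rangle=\sum M_{ij}\min(u_j,Q_{ij}).$$

Using (8) once more,

$$V_k\le\sum M_{ij}\big(\min(u_j,Q_{ij})-u_jP_{ij}\big)+E.$$

Far to the left, $y_k=0$ and $u_j=1$ whenever $\Delta q_j\ne0$. Together with (11), this proves the first inequality in (9).

For every $k$ we have

$$\min(u,Q)-uP\le\min(u,Q)(1-P)\le Q(1-P).$$

The states $y_k$ are the vertices of a monotone path from $0$ to $b$, so (11) proves the second inequality. ∎

We will use (9) in the following form. For $\theta\in[0,1]$,

$$(1-\theta)\sum MQ(1-P)\le\theta\sum M(P-Q)\quad\Longrightarrow\quad B(b)-U(b)-E\le\theta B(b).\tag{12}$$

Indeed, the premise and (9) give $(1-\theta)(B-U-E)\le\theta(U+E)$. For a single pair $(P,Q)$, the premise is equivalent to $Q(1-P)\le\theta P(1-Q)$.

To handle fractional speeds we *dilate* the window by an integer $J$, placing the mass $\omega_k$ at $Jk$. The dilated chain consists of $J$ interleaved copies of the original, and its profile is $p^{(t)}_{\lceil z/J\rceil}$. Its speed is therefore $Jv$. Its cumulative window is $\Omega_J(k)=\Omega(\lfloor k/J\rfloor)$.

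We now prove the theorem. Suppose that $v>m$ for an integer $m\ge0$. Choose $J$ with $s:=Jm+1<Jv$, and apply Lemma 2 to the dilated chain and any nonzero fixed point.

With $q=g(x)$, condition (8) holds with $E_j=0$ by Lemma 1, and with $E'_z=\langle o,\Delta y_z\rangle$. The total error is $\langle o,b\rangle\le\eta$. Every pair $(P_{ij},Q_{ij})$ has the form $(\Omega(k),\Omega(k-m))$. By (4) and (12),

$$B(b)-U(b)-\eta\le\theta(m)B(b).$$

Letting $\eta\to0$ and taking the supremum over fixed points gives $D\le\theta(m)$. This fails for $m=m^*(D)$, so $v\le m^*(D)$. ∎

## Appendix B: Proof of Theorem 2

Let $m=m^*(D)\ge1$, so that $\theta(m-1)>D$. Choose $k$ for which $P=\Omega(k)$ and $Q=\Omega(k-m+1)$ satisfy

$$\frac{Q(1-P)}{P(1-Q)}=\theta(m-1).$$

Then $0<Q\le P<1$. Take $0<\delta<\min(Q,1-P)$ and $P'\in[P,1-\delta]$. Let $g$ rise linearly from $0$ to $1$ on $[P',P'+\delta]$, and let $f$ do so on $[1-Q,1-Q+\delta]$. Both are constant on either side. The map $f\circ g$ has exactly three fixed points: $0$, $1$, and one on its ramp, which corresponds to the maximum of $U$.

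Suppose $p_z=0$ for $z\le n$. For $j\le n+k+1$ we have $x_j\le\Omega(j-n-1)\le P$, so $q_j=0$. For $z\le n+m$ it follows that

$$y_z\le1-\Omega(n+k+1-z)\le1-Q,$$

so $(Tp)_z=0$. Hence $v\ge m$.

It remains to adjust the barrier ratio. We have $U(1)=P'-Q+\delta>0$ and $U(y)=P'y-(y-1+Q)_++O(\delta)$. The ratio is continuous in $P'$, and as $\delta\to0$ it differs from

$$\frac{Q(1-P')}{P'(1-Q)}$$

by $o(1)$, uniformly in $P'$. For small $\delta$ it therefore exceeds $D$ at $P'=P$ and is below $D$ at $P'=1-\delta$. Some $P'$ gives exactly $D$. Theorem 1 then yields $v=m$. ∎

## Appendix C: Proof of Theorem 3

We may assume $v>0$. Take a rational $\sigma\in(0,v)$ and $J$ such that $s=J\sigma+1$ is an integer below $Jv$. Let $p,o$ be given by Lemma 2 for the dilated chain, and let $x,q,y$ be as in (3). Since the window is uniform,

$$x_j-x_{j-J}=\frac{p_j-p_{j-wJ}}w,\qquad Y_z:=y_z-y_{z-J}=\frac{q_{z+(w-1)J}-q_{z-J}}w.\tag{13}$$

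A bar denotes the average over $J$ shifts, for example $\bar p_z=J^{-1}\sum_{k=0}^{J-1}p_{z-k}$. We apply Lemma 3 to $\bar p,\bar q$, whose window averages are $\bar x,\bar y$.

**i) Check side.** Work in one coordinate. The interval $I=[x_{j-J},x_j]$ has length $\delta_j\le1/w$. It contains both $\bar x_{j-1}$ and $\xi=g^{-1}(\bar q_{j-1})$. Let $\chi$ be the chord of the concave function $g$ over $I$. Then $0\le g-\chi\le\rho''(1)\delta_j^2/8$ on $I$, and $\chi(\bar x_{j-1})\le\bar q_{j-1}=g(\xi)$.

Since $\Delta\bar q_j=(g(x_j)-g(x_{j-J}))/J$,

$$(\bar x_{j-1}-\xi)\Delta\bar q_j=\frac{\delta_j}J\big(\chi(\bar x_{j-1})-\chi(\xi)\big)\le\frac{\rho''(1)}{8w^2}\,\frac{\delta_j}J.$$

Also $G(\bar q_j)-G(\bar q_{j-1})\ge\xi\Delta\bar q_j$ and $\sum_j\delta_j\le J$. Averaging over coordinates with the weights $\mu_n$, the first condition in (8) holds with $\sum E_j\le\rho''(1)/(8w^2)$.

**ii) Variable side.** Fix $z$ and put $\psi(y)=\langle f(y),Y_z\rangle$. Let $\nu,\nu'$ be increments of the form $y_l-y_{l'}$ with $z-J\le l'\le l\le z$. Their coordinates lie in $[0,1/w]$. For any state $u$, the coordinates of $u\circledast\nu$ are nonnegative, so

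$$0\le H(u\circledast\nu\circledast\nu')=\langle u\circledast\nu,\nu'\rangle\le\frac{\langle u,\nu\rangle}w\le\frac{H(Y_z)}w.$$

The second derivative of $\psi$ at a state $y$ in the directions $\nu,\nu'$ is

$$H\big(c\circledast(\lambda'')^{\circledast}(y)\circledast Y_z\circledast\nu\circledast\nu'\big).$$

By (13), this is $\lambda''(1)/w$ times a difference of two quantities of the preceding kind. Its absolute value is at most $\lambda''(1)H(Y_z)/w^2$.

Each $y_{z-k}-\bar y_z$ is an average of such increments, taken with signs. Expand $\psi(y_{z-k})$ about $\bar y_z$ along the segment joining them, and average over $k$. The linear terms cancel, leaving

$$\psi(\bar y_z)\le\frac1J\sum_{k=0}^{J-1}\psi(y_{z-k})+\frac{\lambda''(1)H(Y_z)}{2w^2}\le\langle\bar p_{z-s}+o,Y_z\rangle+\frac{\lambda''(1)H(Y_z)}{2w^2}.$$

Now $Y_z=J\Delta\bar y_z$ and $\sum_zH(Y_z)\le J$. So the second condition in (8) holds with $\sum E'_z\le\eta+\lambda''(1)/(2w^2)$. We may take $E=\eta+K/w^2$.

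**iii) The window.** Substitute $\Delta\bar p_i=J^{-1}\sum_k\Delta p_{i-k}$ in the sums of (12). The weights become $\langle\Delta p_i,\Delta\bar q_j\rangle\ge0$. The terms $P-Q$ and $Q(1-P)$ are replaced by their averages over $J$ consecutive values of $i$.

The averages of $P$ and $Q$ are

$$\bar P=\Big[\frac{j-i}{Jw}\Big],\qquad\bar Q=\Big[\frac{j-i}{Jw}-\frac\sigma w\Big],$$

where the brackets denote truncation to $[0,1]$. Both $P$ and $Q$ are nonincreasing in $i$. By Chebyshev's sum inequality, the average of $Q(1-P)$ is at most $\bar Q(1-\bar P)$. When this product is nonzero, $\bar P-\bar Q=\sigma/w$.

By (5), the premise of (12) holds with $\theta=\big(\frac{w-\sigma}{w+\sigma}\big)^2$. Letting $\eta\to0$ and $\sigma\uparrow v$ gives

$$1-\frac{U_w}{B(b)}\le\Big(\frac{w-v}{w+v}\Big)^2,$$

which rearranges to (7). ∎

## Appendix D: Proof of Theorem 4

Any two states have a greatest lower bound $a\wedge a'$. To see this, put $\varphi_a(t)=\mathbb E_a(|\tanh(X/2)|-t)_+$. Then $a\preceq a'$ if and only if $\varphi_a\ge\varphi_{a'}$ [11, Ch. 4]. These functions are exactly the convex functions on $[0,1]$ with slopes in $[-1,0]$ and value $0$ at $1$. That class is closed under maxima.

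Let $o$ be a BSC density with $0<Z(o)<\rho'(1)^{-2}$. By Jensen's inequality, every state sufficiently close to $0$ is $\preceq o$. On the BEC, use an erasure density $o$ and the ordinary minimum instead.

Dilate the window by $J\ge2$ and put $s=Jm-1$. Following [13], let $u_z^0=o$ for $z\le0$, let $u^0_z=1$ for $z\ge1$, and set

$$u_z^{n+1}=u_z^0\wedge(Tu^n)_{z+s}.$$

These states are nondecreasing in $z$ and nonincreasing in $n$. Their limit $p$ satisfies $p_z\preceq(Tp)_{z+s}$, with equality for $z\ge1$. Hence $a=p_{+\infty}$ and $b=g(a)$ form a fixed point.

The left limit satisfies $p_{-\infty}\preceq o$ and

$$Z(p_{-\infty})\le Z\big(f(g(p_{-\infty}))\big)\le\rho'(1)^2Z(p_{-\infty})^2.$$

Thus $p_{-\infty}=0$.

Define $x,q,y$ by (3) and $M_{ij}$ as in Lemma 3. The identities (10) still hold, as series of nonnegative terms in each coordinate. Lemma 1 gives

$$\Gamma(b)\le\sum_j\langle x_j,\Delta q_j\rangle=\sum M_{ij}\Omega_J(j-i),$$

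$$F(b)\ge\sum_z\langle p_{z-1-s},\Delta y_z\rangle=\sum M_{ij}\Omega_J(j-i-Jm).$$

Since $\sum M_{ij}=\langle a,b\rangle$, we obtain $\Gamma(b)\le\kappa F(b)+\beta\langle a,b\rangle$. By hypothesis, $a=0$. So $u^n_z\to0$ for every $z$.

In particular, there is $n_0$ such that $(Tu^n)_s\preceq o$ for $n\ge n_0$. From then on the minimum has no effect, and $u_z^{n+1}=(Tu^n)_{z+s}$ for all $z$.

The DE profile $p^{(n_0)}$ vanishes on $z\le0$ and is bounded by $a^{(n_0)}$, which is the value of $u^{n_0}$ far to the right. Thus $p_z^{(n_0)}\preceq u^{n_0}_{z+z_0}$ for some $z_0$ and all $z$. Using $p^{(t+1)}\preceq Tp^{(t)}$, we get for $t\ge n_0$

$$p^{(t)}_{st}\preceq u^t_{z_0+sn_0}\to0.$$

Hence $Jv\ge Jm-1$. Let $J\to\infty$. ∎

## Appendix E: Proof of Theorem 5

All estimates below depend on the channel only through $h$.

We have $G(1)=1/d_c$ and $g^{-1}(u)\le-\ln(1-u)/(d_c-1)$. If $y[1]\ge1-\tau$, then (2) gives

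$$0\le\frac1{d_c}-\Gamma(y)\le\frac{\tau(1+\ln(1/\tau))}{d_c-1}.\tag{14}$$

By (1), $H(u\circledast y)\ge H(u)-(1-H(y))$. Together with (2), this gives for $k\ge1$

$$h-k(1-y[1])\le H(c\circledast y^{\circledast k})\le\min\big(h,\ y[1]^{k/2}\big).\tag{15}$$

**i) Fixed points.** At a nonzero fixed point,

$$0<b[1]\le d_c\,a[1]\le d_c\,b[1]^{(d_v-1)/2}.$$

So $b[1]\ge1-2\ln d_c/(d_v-3)$. By (14) and (15), $d_c\Gamma(b)\to1$ and $d_cF(b)\le h/(1-r)<1$. In particular $U(b)>0$ for large $d_v$.

If $H(x)\ge h/2$, then $x[1]\ge h^2/4$, and so $1-g(x)[1]\le(1-h^2/4)^{d_c-1}=o(1/d_v)$. By (15), the uncoupled iterates keep entropy at least $h/2$. Their limit is a nonzero fixed point, and at this point $d_cF(b)\to h/(1-r)$.

**ii) Barrier.** For large $d_v$, every path from $0$ to a nonzero fixed point passes through a state with $y[1]=1-d_v^{-1/2}$. There $d_c\Gamma(y)\to1$ by (14), and $d_cF(y)\to0$ by (15). Also $U\le1/d_c$ everywhere. Thus $d_cB(b)\to1$, and i) gives $D\to h/(1-r)$.

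**iii) Geometric window.** Here $\Omega$ is the truncation to $[0,1]$ of

$$W(k)=\frac{e^{\gamma(k+1)}-1}{e^{\gamma w}-1}.$$

This function satisfies

$$W(k)=e^{\gamma m}W(k-m)+\beta_m,\qquad\beta_m=\frac{e^{\gamma m}-1}{e^{\gamma w}-1}.$$

When the left side of (4) is nonzero, neither value is truncated, so $\Omega(k-m)\le e^{-\gamma m}\Omega(k)$. Hence $\theta(m)\le e^{-\gamma m}$, and Theorem 1 gives

$$\gamma v\le\gamma m^*(D)\le\gamma+\ln(1/D)\to\ln\frac{1-r}h.$$

For the other direction, fix $\kappa\in(1,(1-r)/h)$ and put $m=\lfloor\gamma^{-1}\ln\kappa\rfloor$. Then $\Omega(k)\le\kappa\Omega(k-m)+\beta_m$ for all $k$, and $d_c\beta_m\to0$. By i) and $\langle a,b\rangle\le1$, the hypothesis of Theorem 4 eventually holds. So $\liminf\gamma v\ge\ln\kappa$. Letting $\kappa\uparrow(1-r)/h$ proves the remaining two limits.

**iv) Uniform window.** Put $k=\lceil8w\ln d_v/(h^2d_v)\rceil$, which is at most $w$ for large $d_v$. Suppose $H(p_z)\ge h/2$ for all $z>n$. For $j\ge n+k$ we have $x_j[1]\ge kh^2/(4w)$. Since $d_c-1\ge d_v$, this gives $1-q_j[1]\le d_v^{-2}$.

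By (15), $H((Tp)_z)\ge h-1/d_v\ge h/2$ for $z\ge n+k$. The edge of the undecoded region thus moves by at most $k-1$ positions per iteration, and $v\le k-1$. ∎

## References

[1] V. Aref, L. Schmalen and S. ten Brink, "On the convergence speed of spatially coupled LDPC ensembles," *Proc. Allerton Conf.*, 2013; arXiv:1307.3780.

[2] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[3] S. Kudekar, T. Richardson and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[4] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, "A simple proof of threshold saturation for coupled scalar recursions," *Proc. ISTC*, 2012.

[5] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014; arXiv:1309.7543.

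[6] S. Kudekar, T. Richardson and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," arXiv:1208.5273.

[7] R. El-Khatib and N. Macris, "The velocity of the propagating wave for spatially coupled systems with applications to LDPC codes," arXiv:1701.04318.

[8] Q. Peng, D. Chang, G. Wang and G. Yan, "On the convergence speed of spatially coupled LDPC ensembles under window decoding," arXiv:2507.06635.

[9] F. Caltagirone, S. Franz, R. Morris and L. Zdeborová, "Dynamics and termination cost of spatially coupled mean-field models," arXiv:1310.2121.

[10] L. Schmalen and V. Aref, "Spatially coupled LDPC codes with non-uniform coupling for improved decoding speed," arXiv:1904.07026.

[11] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[12] S. Kudekar and R. Urbanke, "Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation," arXiv:2612.39978.

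[13] H. F. Weinberger, "Long-time behavior of a class of biological models," *SIAM J. Math. Anal.*, vol. 13, no. 3, 1982.
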